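# HOW LITTLE CAN A DIFFUSION U-NET PRESERVE? NONLINEAR MULTIPOLE INTERFACES FOR PLANAR CONVEX GRADIENT FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion U-Net transmits long-range information through a few channels per coarse site. We ask how many channels suffice, and what they should contain, for convex gradient fields on an $n\times n$ grid. These are Gaussian free fields modified by arbitrary convex local potentials with bounded Hessians. They can be non-Gaussian and correlated across the whole image. For every such field, we construct a U-Net with width and kernel radius $\exp(O(\log^{3/4}n))=n^{o(1)}$ whose total excess noise-prediction risk is below any prescribed inverse power of $n$ at every noise level. Its encoder is independent of diffusion time, and every retained feature is a polynomial of degree at most $\log^{1/4}n$ in the noisy image. The associated sampler is accurate in total variation. Nonlinearity is necessary: for some fields in the class and some noise levels, every linear encoder of subpolynomial width with a decoder of subpolynomial radius has excess risk at least $n^{1.99}$, even with time conditioning and skip connections. The construction is a multipole expansion of the likelihood around a non-Gaussian prior. These are representation results. The layers depend on the data law, and one local decoder layer is an integral whose computational cost we do not bound.

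## 1 INTRODUCTION

A diffusion model needs a denoiser at every noise level. After division by its signal coefficient, the DDPM observation (Ho et al., 2020) is

$$Y_t=X+\sqrt t\,\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),$$

with SNR $1/t$. As $t$ grows, the best prediction at one pixel can depend on a region as large as the image. A U-Net (Ronneberger et al., 2015) handles this dependence through the recursion

$$v_0=y,\qquad v_j=\mathsf C_j(v_{j-1}),\qquad d_j=\mathsf D_j(t,d_{j+1},v_j),\qquad \widehat\varepsilon_t(y)=d_0. \tag{1}$$

Each interface $\mathsf C_j$ processes its input locally and halves the resolution. The last argument of the decoder map $\mathsf D_j$ is the skip connection.

Anonymous (2027) proposed judging an interface by its predictive sufficiency gap (PSG), the increase in Bayes risk caused by passing through it. For Gaussian data and one linear interface, that paper identifies the sufficient subspace and shows that it generically moves with SNR. It also realizes this subspace by a local filter in an $8\times8$ example. Its exact criteria do not cover non-Gaussian data, successive interfaces, or the contribution of the skips.

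These omissions contain the main difficulty. A Gaussian denoiser is linear, so distant regions can be summarized separately and their effects added. For non-Gaussian data, the effect of a region depends on the fine details of its neighbors, and a region has neighbors along its entire boundary. We therefore ask: *can a small number of locally computed features per site be sufficient at all scales and all SNRs, for non-Gaussian data with long-range dependence? If so, can those features be linear?*

We answer both questions for planar convex gradient fields, defined in Section 3.1. First, $n^{o(1)}$ time-independent polynomial features per site suffice for inverse-polynomial error, summed over the image (Theorem 1). No closeness to a Gaussian is assumed. Second, linear features with local decoders fail for some fields in this class, however the features vary with SNR (Theorem 2). Third, the accuracy in Theorem 1 is high enough to control the law of the entire generated image (Corollary 1).

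The features have a direct meaning. We replace the log-likelihood by an effective potential with few parameters per site and almost the same partition function. The encoder retains the first few Taylor coefficients of those parameters in the SNR.

## 2 Related Work

**U-Nets and score representation.** Our operator description follows Williams et al. (2023), and the sufficiency criterion comes from Anonymous (2027). Mei (2024) shows that U-Nets approximate belief propagation for finite-state tree models and obtains sample-complexity bounds. In that setting, the tree supplies a short message at each interface. On a grid, a block is separated from its exterior by a whole boundary. Gottwald et al. (2025) prove that scores of strongly log-concave Markov fields are approximately local, at a radius governed by the condition number. Our fields can have condition number of order $n^2$, where that bound gives no reduction. We know of no earlier subpolynomial width bound at inverse-polynomial accuracy for this class.

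**Multiscale generative models.** Guth et al. (2022, 2023) factor the data law into better-conditioned distributions across wavelet scales. Masuki & Ashida (2026) pursue locality by generating along a renormalization flow. These approaches change the generative process. We keep ordinary isotropic diffusion and compress its denoiser in one U-Net pass.

**Multipole methods and renormalization.** The linear precedent is the fast multipole method (Greengard & Rokhlin, 1987). McDonald (2019) uses coarse-graining to compute Gaussian likelihoods. We borrow the following ideas:

- Block averages screen elliptic equations exponentially (Målqvist & Peterseim, 2014; Owhadi, 2017).
- Approximation across nested shells adds ranks while multiplying errors (Bebendorf & Hackbusch, 2003).
- Effective interactions can be changed by redundant operators (Wegner, 1974).
- Backpropagation through a partition function computes marginals (Darwiche, 2003).

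Our screening proof uses triangular transport (Knothe, 1957), displacement convexity (McCann, 1997), and a transport inequality of the type due to Talagrand (1996). Rigorous renormalization of gradient fields, as in Brydges & Yau (1990), expands around a Gaussian. We expand in the observations and keep the prior exact.

## 3 Predictive Sufficiency Across All Scales

### 3.1 Convex Gradient Fields and Local U-Nets

Write $B(z,\rho)=\{i\in\mathbb Z^2:\|i-z\|_\infty\le\rho\}$, and let $|\cdot|$ be the Euclidean norm. Take $\Omega\subseteq\{0,\dots,n-1\}^2$ and extend each $x\in\mathbb R^\Omega$ by zero to $\mathbb Z^2$. The class $\mathcal G_n(r,\kappa)$ consists of the laws $\mu\propto e^{-H}$ with

$$H(x)=\frac12\sum_{i\sim j}(x_i-x_j)^2+\sum_{i\in\Omega}V_i(x).$$

The first sum runs over the edges of $\mathbb Z^2$. Each $V_i$ is $C^2$, depends only on pixels in $B(i,r)$, and satisfies $0\preceq\nabla^2V_i\preceq\kappa I$.

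The potentials may vary arbitrarily with position. After rescaling, the class includes the Ginzburg–Landau energies $\sum_{i\sim j}V(x_i-x_j)$ with $V''$ bounded above and away from zero. It also includes a quadratic smoothness prior combined with convex, bounded-curvature penalties on finitely many local filters.

In (1), the sites of level $j$ are $2^j\mathbb Z^2\cap[0,n)^2$. We allow depth at most $2\log_2 n$, and the top decoder has no coarser input. The *width* is the largest number of real channels per site in any $v_j$ or $d_j$. A map into level $j$ has *radius* $R$ if each output site reads only input sites within $R2^j$ pixels. The local maps may depend on position and on $\mu$.

For $X\sim\mu$, define

$$\Delta_t=\mathbb E\big|\widehat\varepsilon_t(Y_t)-\mathbb E[\varepsilon\mid Y_t]\big|^2 .$$

This is the excess over the Bayes risk, summed over all pixels.

With width $q$ and decoder radius $R\ge1$, the output at a pixel depends on the encoder only through features within $2R2^j$ pixels at each level $j$. There are $O(qR^2\log n)$ such features. The sum over pixels of the PSGs of these collections is at most $\Delta_t$.

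### 3.2 Polynomial Interfaces

**Theorem 1 (Subpolynomial sufficient interfaces).** *Fix $r\ge1$, $\kappa>0$ and $a\ge1$. There is a constant $C$ such that, for all sufficiently large $n$, every $\mu\in\mathcal G_n(r,\kappa)$, and every integer $1\le p\le\log^{1/4}n$, some U-Net has the following properties.*

1. *Its width and encoder radius are at most $\exp(C\log^{3/4}n)$. Its decoder radius is at most $n^{C/p}$.*
2. *The maps $\mathsf C_j$ are polynomials of degree at most $p$ and do not depend on $t$. Each coordinate of each $v_j$ also has degree at most $p$ as a polynomial in $y$.*
3. *$\Delta_t\le n^{-a}$ for every $t>0$.*

Taking $p=\lfloor\log^{1/4}n\rfloor$ makes the width and all radii $\exp(O(\log^{3/4}n))$. Taking $p=\lfloor\log^{1/8}n\rfloor$ keeps them subpolynomial and leaves $\exp(O(\log^{7/8}n))$ monomials per encoder site. The whole encoder then uses $n^{2+o(1)}$ arithmetic operations.

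### 3.3 Linear Interfaces

**Theorem 2 (Deficiency of linear interfaces).** *For every $\gamma\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$, some $\mu\in\mathcal G_n(1,2)$ and $T\in[1,n]$ have the following property. Let $t\in[T,2T]$. If each coordinate of $\widehat\varepsilon_t$ is a measurable function of at most $n^c$ linear functionals of $Y_t$, then*

$$\Delta_t\ge n^{2-\gamma}.$$

*The functionals may be nonlocal and may depend on $\mu$, $t$ and the output pixel.*

By the count in Section 3.1, this covers every U-Net with affine, possibly time-conditioned interfaces and subpolynomial width and decoder radius. Within that budget, a moving linear subspace leaves error $n^{2-\gamma}$ on these fields, whereas fixed polynomial features achieve $n^{-a}$.

## 4 Nonlinear Pre-Projection Compression

Three propositions produce the encoder. Fix $A\ge2$, and let $\nu$ be $\mu$ conditioned on $[-A,A]^\Omega$. For a bounded function $f$ on this cube, $\|f\|$ is its supremum norm and $\nu(f)$ is its expectation. Functions may be complex valued. We say that $f$ is *supported on* $S$ if it depends only on pixels in $S$. Constants in this section depend only on $r$ and $\kappa$.

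The first step shows that coarse observations screen the boundary condition. Let $U=B(z,2\rho)\cap\Omega$, and consider either of the following observation energies.

- **(a)** $J(x)=\sum_{i\in U}(x_i-y_i)^2/(2t)$, with $h=\max(1,\sqrt t)$.
- **(b)** $J(x)=\frac12\sum_\beta(\bar x_\beta-u_\beta)^2$. Here $h\ge1$, the rectangles $\beta$ partition $B(z,2\rho)$ and have sides in $[h,2h]$, and $\bar x_\beta$ is the average over $\beta$.

For $\zeta\in[-A,A]^{\Omega\setminus U}$, let $\pi^\zeta\propto e^{-H(x,\zeta)-J(x)}$ on $[-A,A]^U$.

**Proposition 1 (Screening).** *For all $\zeta,\zeta'$ and all observations, the marginals of $\pi^\zeta$ and $\pi^{\zeta'}$ on $B(z,\rho)$ are within $CAe^{-c\rho/h}$ in total variation.*

The bound depends on the size of the box only through $\rho/h$. This gives a rank bound that is uniform over scales. Let $E_{z,\rho}$ be the operator that averages the pixels in $B(z,2\rho)$ under their conditional $\nu$-density given the rest.

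**Proposition 2 (Low rank across an annulus).** *Let $0<\delta\le1/8$ and $\rho\ge C\log(A/\delta)$. On functions supported on $B(z,\rho)$, there is a linear operator $P$ with*

$$\|P\|\le1,\qquad \|E_{z,\rho}-P\|\le\delta,\qquad \operatorname{rank}P\le\exp\big(C\log^3(A/\delta)\big).$$

*It preserves real functions, and its outputs are supported on $B(z,3\rho)$.*

Proposition 2 compresses an isolated block. In an image, the surrounding annulus also contains observations. The next result compresses all blocks together.

Let $m\ge1$ and $\ell\ge C\log(A/\delta)$ be integers, and put $b=8^m$. Consider families $K=(K_z)$ indexed by $z\in\ell\mathbb Z^2\cap[0,n)^2$, with $K_z$ supported on $B(z,2\ell)$. Write $\|K\|=\max_z\|K_z\|$.

**Proposition 3 (Local compression).** *There are spaces $\mathcal L_z$, each spanned by at most $m\exp(C\log^3(A/\delta))$ real functions supported on $B(z,b\ell)$, and a holomorphic map $\mathcal R$ on $\{\|K\|<c\delta/b^2\}$ with $\mathcal R(K)_z\in\mathcal L_z$, such that:*

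1. *$\mathcal R(K)_z$ depends only on the $K_{z'}$ with $\|z-z'\|_\infty\le18b^3\ell$, and it vanishes if $K_z=0$.*
2. *There are linear maps $\Pi_z$ with $\|\Pi_z\|\le2$ and $\|\mathcal R(K)_z-\Pi_zK_z\|\le Cb^2\|K\|^2$.*
3. *If $K$ is real, then $\mathcal R(K)$ is real and*

$$\Big|\log\nu\big(e^{\sum_z\mathcal R(K)_z}\big)-\log\nu\big(e^{\sum_zK_z}\big)\Big|\le2n^2(4\delta)^m.$$

To build the encoder, start from the pixel log-likelihoods $\tau(y_ix_i-x_i^2/2)$, where $\tau$ stands for the SNR. Alternately sum over $b\times b$ blocks and apply $\mathcal R$. Retain the coefficients of $\tau,\dots,\tau^p$.

Cancellation in the noise keeps the effective potentials small until the block side approaches $\sqrt t$. Beyond that scale, Proposition 1(a) makes the posterior local. One decoder layer bridges the two regimes, and the finer decoder layers backpropagate through the encoder using the skip features. Appendix A gives the details.

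## 5 End-to-End Generation

Set $\widehat x_t(y)=y-\sqrt t\,\widehat\varepsilon_t(y)$. On an SNR grid of spacing $h$, the ancestral sampler is

$$\xi_0=0,\qquad \xi_{k+1}=\xi_k+h\,\widehat x_{1/(kh)}\big(\xi_k/(kh)\big)+\sqrt h\,Z_k,$$

where the $Z_k$ are independent standard Gaussians. The first step uses $\mathbb EX$ as its prediction. After $N$ steps, the output is $\xi_N/(Nh)$.

**Corollary 1 (Generation in total variation).** *Fix $r,\kappa,a$. For all sufficiently large $n$ and every $\mu\in\mathcal G_n(r,\kappa)$, there is a U-Net with a time-independent polynomial encoder, and with width and radii $\exp(O(\log^{3/4}n))$, for which this sampler comes within $n^{-a}$ of $\mu$ in total variation in $n^{O(1)}$ steps.*

## 6 Discussion and Limitations

Theorem 1 concerns information carried by local maps in exact arithmetic. It does not show that training finds these maps. The bridging decoder layer evaluates expectations under a tilted prior, and we do not bound the size of a ReLU network implementing it. The width bound is asymptotic and is not a recommendation for practical resolutions. We do not know whether the exponent $3/4$ is optimal.

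Convexity gives screening. Planarity makes the scale at which observations become strong agree, up to subpolynomial factors, with the scale at which screening applies. The proof does not cover three-dimensional fields, nonconvex models such as the critical Ising model, or natural-image distributions.

Theorem 2 is a worst-case statement. Its example consists of independent squares with a weak non-Gaussian potential whose strength depends on $n$. Its error per pixel is at least $n^{-\gamma}$, so it separates the two encoder classes at high accuracy. It bounds denoising loss and makes no claim about the generated law.

## 7 Conclusion

For planar convex gradient fields, subpolynomially many features per site carry the information needed for nearly optimal denoising at every SNR and for accurate generation. These features can be computed locally and without knowing the noise level. At this accuracy they cannot always be linear, but low-degree polynomials suffice.

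## AI use statement

An AI system developed the results and wrote this manuscript. The proofs have not been independently reviewed.

## Reproducibility statement

There are no experiments. Section 3.1 states the assumptions, and Appendix A contains all proofs.

## A PROOFS

**Standard facts.** Define the Dirichlet Laplacian $Q$ on $\Omega$ by $x^\top Qx=\sum_{i\sim j}(x_i-x_j)^2$. Then $4Q^{-1}$ is the Green function of simple random walk killed on leaving $\Omega$, and

$$cn^{-2}I\preceq Q\preceq8I,\qquad 0\le (Q^{-1})_{ij}\le C\log n \tag{2}$$

(Lawler & Limic, 2010). Our assumptions give $Q\preceq\nabla^2H\preceq CI$.

We use two results from Brascamp & Lieb (1976). A density $e^{-\Phi}$ with $\nabla^2\Phi\succeq Q$ has covariance at most $Q^{-1}$. Marginals of a $\sigma$-strongly log-concave law are $\sigma$-strongly log-concave.

### A.1 Proof of Proposition 1: screening

We may assume that $\rho/h$ exceeds a large constant. Write $\pi,\pi'$ for the two laws and $\Phi,\Phi'$ for their energies.

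Both energies are $\sigma$-strongly convex with $\sigma=c/h^2$. In case (a) this follows from $J$ alone. In case (b), the discrete Poincaré inequality on each rectangle gives

$$\sum_{i\sim j}(v_i-v_j)^2+\sum_\beta\bar v_\beta^2\ge ch^{-2}|v|^2\qquad(v\in\mathbb R^U).$$

Each energy is a sum of convex terms, and each pixel occurs in at most $C$ of them. A term either involves one pixel, or involves a set of diameter at most $d$ and has Hessian at most $Cd^{-2}I$, for some $1\le d\le Ch$.

**Coupling.** Order the pixels by distance from $z$, and let $T$ be the increasing triangular map taking $\pi$ to $\pi'$. Both densities are positive and $C^1$ on the closed cube, so $T$ is $C^1$ with $\partial_iT_i>0$. Let $X\sim\pi$, $X'=T(X)$ and $v=X'-X$.

For $\chi\in[0,1]^U$, form the coordinatewise interpolations

$$\widetilde X=X+\chi v,\qquad \widetilde X'=X'-\chi v.$$

Both lie in the cube and are injective triangular images of $X$. Write $\operatorname{Ent}$ for differential entropy. The change-of-variables formula and the inequality $\log(1-\chi_i+\chi_i\partial_iT_i)\ge\chi_i\log\partial_iT_i$, applied to both $\chi$ and $1-\chi$, give

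$$\operatorname{Ent}\widetilde X+\operatorname{Ent}\widetilde X'\ge\operatorname{Ent}X+\operatorname{Ent}X'. \tag{3}$$

Let a subscript $\varrho$ denote restriction to $B(z,\varrho)$. Put

$$\mathcal D(\varrho)=\mathrm{KL}(\pi'_\varrho\|\pi_\varrho),\qquad \mathcal W(\varrho)=\mathbb E|v_\varrho|^2.$$

Each box is an initial segment of the ordering, so (3) also holds for its marginals. Taking $\chi=1/2$ and using strong log-concavity of $\pi_\varrho$, we obtain

$$0\le\mathrm{KL}\Big(\operatorname{Law}\tfrac{X_\varrho+X'_\varrho}2\,\Big\|\,\pi_\varrho\Big)\le\tfrac12\mathcal D(\varrho)-\tfrac\sigma8\mathcal W(\varrho).$$

Hence

$$\mathcal W(\varrho)\le Ch^2\mathcal D(\varrho). \tag{4}$$

**A reverse inequality.** Let $\Delta=C_0h$, with $C_0$ large enough that $\Delta\ge2d$ for every term. Suppose $\varrho+2\Delta\le2\rho$, and set $\lambda=\pi/(2\Delta)$. Choose a $\lambda$-Lipschitz function $\vartheta$ with values in $[0,\pi/2]$, equal to $\pi/2$ on $B(z,\varrho)$ and to zero outside $B(z,\varrho+\Delta)$. Take $\chi=\sin^2\vartheta$.

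Terms that do not meet $B(z,\varrho+\Delta)$ are unchanged by the interpolation. Every other term $V$ involves a set $S\subseteq B(z,\varrho+2\Delta)$, so it is common to $\Phi$ and $\Phi'$. We claim that

$$V(\widetilde X)+V(\widetilde X')-V(X)-V(X')\le C\lambda^2|v_S|^2. \tag{5}$$

For a one-pixel term, the left side is nonpositive by convexity. Otherwise, choose a pixel of $S$ and let $\vartheta_*$ be the point of $[d\lambda,\pi/2-d\lambda]$ nearest to its $\vartheta$-value. Put $\alpha=\sin^2\vartheta_*$. For $i\in S$ we have $|\vartheta_i-\vartheta_*|\le2d\lambda$, and also $\sin2\vartheta_*\ge d\lambda$. Therefore

$$|\chi_i-\alpha|=|\sin(\vartheta_i-\vartheta_*)\sin(\vartheta_i+\vartheta_*)|\le12d\lambda\sqrt{\alpha(1-\alpha)}.$$

On $S$, put $e=(\chi-\alpha)v$. Then

$$\widetilde X=\alpha X'+(1-\alpha)\Big(X+\frac e{1-\alpha}\Big),\qquad \widetilde X'=(1-\alpha)X'+\alpha\Big(X-\frac e\alpha\Big).$$

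Apply convexity to both expressions, and then Taylor's bound at $X$. The terms linear in $e$ cancel. The left side of (5) is thus at most $Cd^{-2}|e|^2/(\alpha(1-\alpha))$, which proves (5).

Summing (5) and using (3) gives

$$\mathrm{KL}(\operatorname{Law}\widetilde X\|\pi)+\mathrm{KL}(\operatorname{Law}\widetilde X'\|\pi')\le C\Delta^{-2}\mathcal W(\varrho+2\Delta).$$

Since $\widetilde X_\varrho=X'_\varrho$, data processing yields

$$\mathcal D(\varrho)\le C\Delta^{-2}\mathcal W(\varrho+2\Delta). \tag{6}$$

**Iteration.** The constants in (4) and (6) do not depend on $C_0$. For $C_0$ large, they imply $\mathcal W(\varrho)\le\frac12\mathcal W(\varrho+2\Delta)$. Since $\mathcal W(2\rho)\le CA^2\rho^2$, iteration and (6) give

$$\mathcal D(\rho)\le CA^2(\rho/h)^2e^{-c\rho/h}.$$

Pinsker's inequality completes the proof. □

### A.2 Proof of Proposition 2: low rank

Put $R=C\log(A/\delta)$ and $h=\lfloor\rho/R\rfloor\ge1$. Partition $B(z,2\rho)$ into $N\le CR^2$ rectangles with sides in $[h,2h]$. Let $\bar X\in[-A,A]^N$ be the vector of their averages.

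Write $\mathbb E^\zeta$ for expectation under $\nu$ given the exterior configuration $\zeta$. Introduce $u=\bar X+Z$, with $Z$ an independent standard Gaussian. Given $u$, the interior has the law $\pi^{\zeta,u}$ of case (b). Define $g_f(u)=\pi^{0,u}(f)$. If the constant in $R$ is large, Proposition 1 gives

$$|E_{z,\rho}f(\zeta)-\mathbb E^\zeta g_f(u)|\le\tfrac\delta2\|f\|.$$

The function $\widetilde g_f(w)=\mathbb Eg_f(w+Z)$ is bounded by $\|f\|$. By Gaussian integration by parts, it is also $\|f\|$-Lipschitz. Let $[\cdot]$ round to a grid of mesh $\delta/\sqrt N$, and define

$$Pf(\zeta)=\mathbb E^\zeta\widetilde g_f([\bar X]).$$

Rounding moves a point by at most $\delta/2$, so both norm bounds follow.

The range of $P$ lies in the span of the real functions $\zeta\mapsto\mathbb P^\zeta([\bar X]=w)$. Their number is at most

$$(CA\sqrt N/\delta)^N\le\exp\big(C\log^3(A/\delta)\big).$$

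By the Markov property, they are supported on $B(z,2\rho+2r)\subseteq B(z,3\rho)$. □

### A.3 Proof of Proposition 3: local compression

Set $\theta=4\delta\le1/2$, $\eta=\|K\|$ and $\rho_j=2\cdot8^j\ell$. For a fixed site $z$ and $0\le j<m$, let $E_j=E_{z,\rho_j}$ and let $P_j$ be its approximation from Proposition 2. Define

$$\mathcal L_z=\sum_{j<m}\operatorname{range}P_j.$$

This space has the required dimension and support.

Call a family $G=(G_{z,j})_{z,\,j<m}$ *admissible* if $G_{z,j}$ is supported on $B(z,3\rho_j)$ and $\|G_{z,j}\|\le\eta\theta^j$. For real $G$, let $\nu_G\propto e^{\sum G_{z,j}}\nu$.

**Compressing one function in an admissible background.** Fix $z$. Let $g_{j,i}$ be the sum of those $G_{z',i'}$ with $i'\le i$ for which $B(z',3\rho_{i'})$ meets $B(z,2\rho_j)$. Only sites within $2b\ell$ of $z$ contribute, and there are at most $25b^2$ of them. Thus

$$\|g_{j,i}\|\le50b^2\eta,\qquad \|g_{j,i}-g_{j,i-1}\|\le25b^2\eta\theta^i.$$

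Define

$$E_{j,i}f=\frac{E_j(fe^{g_{j,i}})}{E_j(e^{g_{j,i}})}.$$

For complex exponents of norm at most $1/4$, the denominator stays away from zero. The operator is then holomorphic and uniformly Lipschitz in the exponent. Consequently, with $\gamma=Cb^2\eta$,

$$\|E_{j,i}-E_j\|\le\gamma,\qquad \|E_{j,i}-E_{j,i-1}\|\le\gamma\theta^i. \tag{7}$$

Choose the constant $c$ in the proposition so that these bounds apply and $\gamma\le\delta$.

Given $f_0=f$ supported on $B(z,\rho_0)$, define for $0\le i<m$

$$f_{i+1}=(E_{i,i}-P_i)f_i+\sum_{j<i}(E_{j,i}-E_{j,i-1})f_j, \tag{8}$$

and set $\Pi_z^Gf=\sum_{j<m}P_jf_j$.

By induction, $f_i$ is supported on $B(z,\rho_i)$ and $\|f_i\|\le\theta^i\|f\|$. Indeed, every term of (8) is supported within distance $2\rho_i+6\rho_i=\rho_{i+1}$ of $z$, and (7) gives

$$\|f_{i+1}\|\le(\delta+\gamma)\theta^i\|f\|+2\gamma\theta^i\|f\|\le\theta^{i+1}\|f\|.$$

In particular, $\|\Pi_z^G\|\le2$.

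Summing (8) over $i$ gives

$$\sum_{i=1}^mf_i=\sum_{j<m}(E_{j,m-1}-P_j)f_j.$$

For real $G$, the operator $E_{j,m-1}$ is a conditional expectation under $\nu_G$, because $g_{j,m-1}$ includes every term meeting the resampled box. Taking expectations therefore yields

$$|\nu_G(f-\Pi_z^Gf)|=|\nu_G(f_m)|\le\theta^m\|f\|. \tag{9}$$

Let $f_i^0$ and $\Pi_z$ be the objects obtained for $G=0$. By (7) and (8),

$$\|f_{i+1}-f_{i+1}^0\|\le\delta\|f_i-f_i^0\|+3\gamma\theta^i\|f\|.$$

Summing over $i$ gives

$$\|\Pi_z^G-\Pi_z\|\le12\gamma. \tag{10}$$

**Compressing all sites.** Initialize $G_{z,0}=K_z$ and $G_{z,j}=0$ for $j>0$. Put $M=\lceil\theta^{-m}\rceil$. A *move at $z$* has three parts:

1. Compute (8) for $f=K_z/M$ in the current background.
2. Subtract $K_z/M$ from $G_{z,0}$.
3. Add $P_jf_j$ to $G_{z,j}$ for every $j<m$.

Up to $M$ moves at each site preserve admissibility. After $k$ moves, $G_{z,0}$ is $(1-k/M)K_z$ plus $k$ terms of norm at most $\eta/M$. Each other $G_{z,j}$ is a sum of $k$ terms of norm at most $\eta\theta^j/M$.

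Color the sites by $z/\ell$ modulo $3b$. Process the $9b^2$ colors in a fixed order, making $M$ moves at every site of the current color. At the end, set

$$\mathcal R(K)_z=\sum_jG_{z,j}.$$

This is the average of $\Pi_z^GK_z$ over the $M$ backgrounds used at $z$. It lies in $\mathcal L_z$, vanishes when $K_z=0$, and satisfies assertion 2 by (10). The procedure is a finite composition of holomorphic maps that preserve real inputs.

A move reads only sites within $2b\ell$ and writes only at its own site. Sites of one color therefore do not interact. Each color increases the dependence radius by at most $2b\ell$, which proves assertion 1.

Finally, suppose $K$ is real. A move adds $D=\Pi_z^Gf-f$ to the total potential, where $\|D\|\le3\eta/M\le1/M$. By (9) and Hoeffding's lemma, the log-partition function changes by at most

$$|\log\nu_G(e^D)|\le\theta^m/M+1/M^2.$$

There are at most $n^2M$ moves. This proves assertion 3. □

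### A.4 Proof of Theorem 1

Constants may now depend on $a$, and $n$ is large. Translation changes $H$ only by shifting the $V_i$ and adding linear terms, so it preserves the class. It also preserves polynomial degrees. We may therefore assume $\mathbb EX=0$.

Write $x_t^\star(y)=\mathbb E[X\mid Y_t=y]$, so that $\mathbb E[\varepsilon\mid Y_t]=(Y_t-x_t^\star(Y_t))/\sqrt t$.

#### A.4.1 Extreme noise levels and truncation

For $t<n^{-a-3}$, output zero. Integration by parts gives

$$\mathbb E[\varepsilon\mid Y_t]=\sqrt t\,\mathbb E[\nabla H(X)\mid Y_t],\qquad \mathbb E|\nabla H|^2=\mathbb E\operatorname{tr}\nabla^2H\le Cn^2.$$

Hence $\Delta_t\le n^{-a}$. For $t>n^{a+3}$, output $y/\sqrt t$. The error is at most $\mathbb E|X|^2/t\le Cn^2\log n/t\le n^{-a}$. From now on, $t$ lies between these thresholds.

Put $L=\log n$ and $A=L^2$. Applying the covariance bound and (2) to exponential tilts of $\mu$ gives $\mathbb Ee^{\lambda X_i}\le e^{CL\lambda^2}$. Thus the event $\mathcal B=\{\max_i|X_i|>A\}$ has probability at most $e^{-cL^2}$.

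Let $x_t^\nu$ be the posterior mean for the truncated prior $\nu$. Then

$$x_t^\star(Y_t)-x_t^\nu(Y_t)=\mathbb E\big[\mathbf 1_{\mathcal B}(X-x_t^\nu(Y_t))\mid Y_t\big].$$

The Jensen and Cauchy–Schwarz inequalities give

$$\mathbb E|x_t^\star(Y_t)-x_t^\nu(Y_t)|^2\le e^{-cL^2}. \tag{11}$$

#### A.4.2 The encoder

Choose

$$s=4a+20,\qquad \delta=e^{-L^{1/4}},\qquad m=\lceil2sL^{3/4}\rceil,\qquad b=8^m,\qquad \Lambda=n^{s/p}.$$

Then $(4\delta)^m\le n^{-s}$ and $\Lambda\ge2$. Put $\ell_k=b^k$ for $0\le k\le k_*:=\lceil\log_bn\rceil$, and note that $k_*\le CL^{1/4}$. The *stage-$k$ blocks* are the squares $z+[0,\ell_k)^2$ with $z\in\ell_k\mathbb Z^2$.

For $k\ge1$, let $\mathcal R_k$ be the map of Proposition 3 at $\ell=\ell_k$. Its spaces have dimension at most $q_0=\exp(CL^{3/4})$. Let $w=\exp(C_1L^{3/4})$, with $C_1$ large enough to dominate the fixed products of $b,q_0,2^{k_*},A,L,1/\delta$ and constants that occur below.

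For each $k$, tile the plane by squares of side $N_k=\ell_k\lceil w^4\Lambda\rceil$, aligned with the blocks and the origin. A *$k$-window* is a tile together with its eight neighbors. Each pixel belongs to nine $k$-windows and lies in the central tile of exactly one.

For a $k$-window $W$, define

$$K_{0,i}=\mathbf 1_{\{i\in W\cap\Omega\}}\,\tau\,(y_ix_i-x_i^2/2),\qquad K_j=\mathcal R_j(\Sigma K_{j-1})\quad(1\le j\le k).$$

Here $\Sigma$ sums over the at most $b^2$ children of each block. The sum at $z$ is supported on $B(z,2\ell_j)$, as Proposition 3 requires. Blocks outside $W$ carry zero.

For every $y$, this recursion is holomorphic near $\tau=0$. Write

$$K_{j,z}=\sum_{d\ge1}\tau^dF_{j,z,d}(y).$$

The encoder stores the coordinates of $F_{j,z,1},\dots,F_{j,z,p}$ in a real basis of $\mathcal L_z$. It does so for every $k$-window with $k\ge j$ that contains the block. This requires at most $9k_*pq_0$ channels.

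Since $\mathcal R_j(0)=0$, its Taylor expansion expresses $F_{j,z,d}$ as a sum of multilinear forms in the preceding coefficients, with orders summing to $d$. Thus the stored features are polynomials of degree at most $p$ in the preceding stored features. By induction, $F_{j,z,d}$ has degree at most $d$ in $y$. These maps have radius $O(b^3)$ and do not involve $t$.

Implement each stage by $3m$ dyadic transitions that stack the channels of four children, with the polynomial map applied in the last transition. This multiplies the width by at most $b^2$. The depth is $3mk_*\le2\log_2n$. All claims about the encoder follow.

#### A.4.3 Convergence at the actual SNR

Assertion 2 of Proposition 3 shows that, for a block inside $W$,

$$F_{j,z,1}(y)=\sum_{i\in\text{block}\cap\Omega}(y_i\psi_{j,i}-\omega_{j,i}),\qquad \|\psi_{j,i}\|\le2^jA,\quad\|\omega_{j,i}\|\le2^jA^2.$$

The functions $\psi_{j,i}$ and $\omega_{j,i}$ are real and deterministic.

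By Auerbach's lemma, the real part of $\mathcal L_z$ has a basis whose vectors and coordinate functionals all have norm one. In this basis, each coordinate of $\sum_i\varepsilon_i\psi_{j,i}$ is a centered Gaussian with standard deviation at most $2^jA\ell_j$. A union bound therefore gives an event $\mathcal A$, of probability at least $1-e^{-cL^2}$, on which

$$\max_i|X_i|\le A,\qquad \Big\|\sum_{i\in\text{block}\cap\Omega}\varepsilon_i\psi_{j,i}\Big\|\le q_0L2^jA\ell_j$$

for all stages and blocks. At stage zero, use $\psi_{0,i}=x_i$ and $|\varepsilon_i|\le L$.

Put $\eta_j=w\Lambda\ell_j/\sqrt t$. Let $k=k(t)$ be the largest index at most $k_*$ with $\eta_k\le1/w$, or zero if there is none.

Suppose $k\ge1$ and $\mathcal A$ holds. Consider complex $\tau,y$ satisfying

$$|\tau|\le\Lambda/t,\qquad \|y-Y_t\|_\infty\le1. \tag{12}$$

For $j\le k$ we have $\ell_j\le\sqrt t$, so

$$\|\tau F_{j,z,1}\|\le\frac\Lambda t\Big(\sqrt t\,q_0L2^jA\ell_j+3\cdot2^jA^2\ell_j^2\Big)\le\eta_j.$$

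Let $e_j=\max_z\|K_{j,z}-\tau F_{j,z,1}\|$, so $e_0=0$. We show inductively that $K_j$ is defined on (12) and that $e_j\le\eta_j$. The induction hypothesis gives

$$\|\Sigma K_{j-1}\|\le2b^2\eta_{j-1}=2b\eta_j<c\delta/b^2.$$

Proposition 3 therefore applies and yields

$$e_j\le2b^2e_{j-1}+Cb^4\eta_j^2.$$

Since $\eta_j=b\eta_{j-1}$, this is equivalent to

$$e_j/\eta_j^2\le2e_{j-1}/\eta_{j-1}^2+Cb^4.$$

Thus $e_j\le C2^jb^4\eta_j^2\le w\eta_j^2\le\eta_j$, closing the induction.

It follows that $K_{k,z}$ is holomorphic and bounded by one on (12). Cauchy's estimate gives $\|t^{-d}F_{k,z,d}\|\le\Lambda^{-d}$. Define the truncated potential

$$S_W(y)=\sum_z\sum_{d\le p}t^{-d}F_{k,z,d}(y).$$

For $y$ as in (12),

$$\|S_W(y)\|\le n^2,\qquad \Big\|S_W(y)-\sum_zK_{k,z}\big|_{\tau=1/t}\Big\|\le n^2\Lambda^{-p}=n^{2-s}. \tag{13}$$

#### A.4.4 From partition functions to posterior means

For a $k(t)$-window $W$ and real $y$, set

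$$\Psi_W(y)=\log\nu\big(e^{S_W(y)}\big),\qquad \Psi_W^\star(y)=\log\nu\Big(\exp\sum_{i\in W\cap\Omega}\frac{y_ix_i-x_i^2/2}t\Big).$$

For $i\in W\cap\Omega$, the quantity $t\partial_i\Psi_W^\star$ is the posterior mean of $x_i$ under $\nu$ given only the observations in $W$.

If $k=0$, the same definition of $S_W$ gives $\Psi_W=\Psi_W^\star$. If $k\ge1$, work on $\mathcal A$. Assertion 3 of Proposition 3, summed over stages, and (13) give

$$|\Psi_W-\Psi_W^\star|\le(2k+1)n^{2-s}\le n^{3-s}$$

at all real $y$ satisfying (12).

Within distance $1/2$ of $Y_t$, Cauchy's estimate in $y_i$ gives $\|\partial_iS_W\|\le2n^2$ and $\|\partial_i^2S_W\|\le8n^2$. Hence

$$|\partial_i^2\Psi_W|\le\|\partial_i^2S_W\|+\|\partial_iS_W\|^2\le12n^4.$$

Also $|\partial_i^2\Psi_W^\star|\le A^2/t^2\le1$. A finite difference with step $n^{-s/2}$ now gives

$$t\,|\partial_i(\Psi_W-\Psi_W^\star)(Y_t)|\le Ctn^{4-s/2}\le Cn^{a+7-s/2}. \tag{14}$$

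For each pixel $i$, choose the window $W$ whose central tile contains it. If $k=k_*$, this window contains the whole image. Otherwise $\eta_{k+1}>1/w$, so

$$\max(1,\sqrt t)\le bw^2\Lambda\ell_k\le N_k/w,\qquad B(i,N_k)\subseteq W.$$

Given the pixels outside $B(i,N_k)$, the full posterior and the window posterior have the same conditional law. It is the law in case (a) of Proposition 1, with $\rho=N_k/2$. Each posterior is a mixture over boundary conditions, so for every $y$,

$$|t\partial_i\Psi_W^\star(y)-x_{t,i}^\nu(y)|\le CA^2e^{-cw}. \tag{15}$$

Let $\widehat x_{t,i}$ be $t\partial_i\Psi_W$ clipped to $[-A,A]$, and output $\widehat\varepsilon_t=(y-\widehat x_t)/\sqrt t$. Clipping cannot increase the distance to $x_{t,i}^\nu$, and it bounds that distance by $2A$ outside $\mathcal A$. Combining (11), (14) and (15), we obtain

$$\Delta_t\le n^{a+3}\big(Cn^2n^{2a+14-s}+e^{-cL^2}\big)\le n^{-a}.$$

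#### A.4.5 The decoder

It remains to compute $t\partial_i\Psi_W$ within the architecture (1). If $k=0$, the finest decoder does so directly from the input pixels in $W$.

Otherwise, $\Psi_W$ is a smooth function of $t$ and of the stage-$k$ features belonging to $W$. At level $3mk$, the decoder computes its partial derivatives with respect to these features. It ignores the coarser decoder input. In both cases the required radius is at most $3\lceil w^4\Lambda\rceil\le n^{C/p}$, because $p\le L^{1/4}$.

Each finer decoder applies the transposed Jacobian of the corresponding encoder map, separately for each window. It evaluates that Jacobian from the skip features. Its radius is at most a constant times the encoder radius, and it stores one derivative per feature. The finest layer selects the window assigned to its pixel and forms the output above. It also handles the two extreme ranges of $t$. By the chain rule, this U-Net computes the stated predictor. □

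### A.5 Proof of Theorem 2: linear deficiency

Let $\ell$ be a large integer with $\ell\le n/2$. Fill the grid with $\ell\times\ell$ squares separated by single rows and columns, and let $\Omega$ be their union. Take

$$V_i(x)=g\,v(x_i),\qquad v(u)=u^2/2+\sin u,\qquad 0<g\le1.$$

Since $0\le v''\le2$, this law belongs to $\mathcal G_n(1,2)$. The squares are independent.

Fix a square $S$, with Dirichlet Laplacian $Q$ and $\Gamma=Q^{-1}$. Fix a pixel $i\in S$ at distance at least $\ell/4$ from its complement. There are at least $cn^2$ such pixels in total.

**The Hessian of the denoiser.** Let $Z(g,\tau,\xi)$ be the integral over $\mathbb R^S$ of

$$\exp\Big(-\tfrac12x^\top Qx-g\sum_zv(x_z)-\tfrac\tau2|x|^2+\xi^\top x\Big),$$

and put $T_i=\nabla_\xi^2\partial_{\xi_i}\log Z$. Then

$$\nabla_{y_S}^2x_{t,i}^\star=t^{-2}T_i(g,1/t,y_S/t).$$

For $g,\tau\in[0,1]$, these laws are $c\ell^{-2}$-strongly log-concave. Their centered moments of any fixed order are therefore at most $\ell^C$, uniformly in $\xi$. In particular, $T_i$ is $\ell^C$-Lipschitz in $\xi$.

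At $\xi=0$, the energy gradient at the origin has norm at most $\ell$, so the mode has norm at most $C\ell^3$. Uncentered moments of fixed order are then also polynomial in $\ell$. The second derivatives of $T_i$ in $(g,\tau)$ are joint cumulants of coordinates, $\sum_zv(x_z)$ and $|x|^2$, so they too are bounded by $\ell^C$.

When $g=0$ the law is Gaussian, and $T_i=0$. When also $\tau=0$, it is $\mathcal N(\Gamma\xi,\Gamma)$, under which

$$\mathbb E\sin X_z=e^{-\Gamma_{zz}/2}\sin\big((\Gamma\xi)_z\big).$$

Differentiating $\partial_g\log Z=-\sum_z\mathbb Ev(X_z)$ three times in $\xi$ gives

$$\partial_gT_i(0,0,0)=M_i:=\Gamma\,\operatorname{diag}_z\big(\Gamma_{iz}e^{-\Gamma_{zz}/2}\big)\,\Gamma.$$

Consequently, for $0\le\tau\le g$,

$$\|T_i(g,\tau,\xi)-gM_i\|_{\rm op}\le\ell^C(g^2+|\xi|). \tag{16}$$

**Many curved directions.** The expected exit time of random walk from $S$, started at $i$, is at least $c\ell^2$. Thus $\sum_z\Gamma_{iz}\ge c\ell^2$. By (2), applied to $S$, at least $c'\ell^2/\log\ell>\ell$ sites satisfy $\Gamma_{iz}\ge c/2$.

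Let $\mathcal V$ consist of the vectors $u$ for which $\Gamma u$ is supported on these sites. Then $\dim\mathcal V>\ell$. Since $\Gamma\succeq I/8$ and $\Gamma_{zz}\le C\log\ell$,

$$u^\top M_iu\ge\ell^{-C}|u|^2\qquad(u\in\mathcal V).$$

Choose $g=\ell^{-C_1}$ and then $T=\ell^{C_2}$, with sufficiently large absolute constants. For $t\in[T,2T]$, $|y_S|\le3\ell\sqrt t$, and every unit $u\in\mathcal V$, equation (16) gives

$$u^\top T_i(g,1/t,y_S/t)\,u\ge\ell^{-C_3}. \tag{17}$$

On the same ball, the density of $(Y_t)_S$ relative to $\mathcal N(0,tI)$ satisfies

$$\mathbb E\exp\big(y_S^\top X_S/t-|X_S|^2/(2t)\big)\ge\tfrac12, \tag{18}$$

by Jensen's inequality and the choice of $C_2$.

**An unobserved direction.** Suppose output $i$ uses at most $\ell$ linear functionals. Some unit $u\in\mathcal V$, extended by zero outside $S$, is annihilated by all of them. Fix the observations outside $S$ and consider the segments

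$$y_S=\sqrt t\,(u'+\sigma u),\qquad u'\perp u,\quad|u'|\le2\ell,\quad|\sigma|\le1.$$

The prediction is constant on each segment. The Bayes predictor $f(\sigma)=(y_i-x_{t,i}^\star)/\sqrt t$ satisfies $f''\le-\beta$ by (17), where $\beta=t^{-3/2}\ell^{-C_3}$. Hence

$$2f(\sigma)-f(\sigma+\tfrac12)-f(\sigma-\tfrac12)\ge\beta/4\qquad(|\sigma|\le\tfrac12).$$

Its squared $L^2[-1,1]$ distance from every constant is therefore at least $c\beta^2$.

Under the standard Gaussian law, $|u'|\le2\ell$ has probability at least $3/4$, and the density of $\sigma$ is bounded below on $[-1,1]$. By (18) and independence of the squares, the excess risk at pixel $i$ is at least $\ell^{-C_4}$. Summing over pixels gives $\Delta_t\ge cn^2\ell^{-C_4}$.

Finally, take $\ell=\lfloor n^{c_0}\rfloor$, with $c_0>0$ small enough that $T\le n$ and this bound exceeds $n^{2-\gamma}$. □

### A.6 Proof of Corollary 1: generation

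We use a standard discretization argument; see Reeves & Pfister (2025). Let $a'=\lceil2a\rceil$, $h=n^{-a'-3}$, $T=1/h$ and $N=T/h$. Apply Theorem 1 with accuracy exponent $3a'+7$ and $p=\lfloor\log^{1/4}n\rfloor$. At every noise level used by the sampler, $\widehat x_t$ is bounded and

$$\mathbb E|\widehat x_t(Y_t)-x_t^\star(Y_t)|^2=t\Delta_t\le n^{-2a'-4}.$$

Let $B$ be an independent Brownian motion. In its own filtration, the process $\zeta_\tau=\tau X+B_\tau$ has unit diffusion coefficient and drift $M_\tau=\mathbb E[X\mid\zeta_\tau]$, which is a martingale. On $[kh,(k+1)h]$, the sampler replaces this drift by its prediction at time $kh$.

By Girsanov's theorem, the relative entropy of the true path law with respect to the sampler's is at most half the integrated mean squared drift difference. Orthogonality of martingale increments bounds this by

$$\frac T2n^{-2a'-4}+\frac h2\sum_{k<N}\mathbb E|M_{(k+1)h}-M_{kh}|^2\le\frac12n^{-a'-1}+\frac h2\operatorname{tr}\operatorname{Cov}X\le Cn^{-a'-1}\log n.$$

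The true output $\zeta_T/T$ has law $\mu*\mathcal N(0,I/T)$. Since $\mathbb E\nabla H(X)=0$ and $\nabla^2H\preceq CI$, every fixed vector $u$ satisfies

$$\mathrm{KL}(\operatorname{Law}(X+u)\|\mu)=\mathbb E[H(X+u)-H(X)]\le C|u|^2.$$

Convexity of relative entropy then gives $\mathrm{KL}(\mu*\mathcal N(0,I/T)\|\mu)\le Cn^2/T=Cn^{-a'-1}$. Pinsker's inequality and the triangle inequality bound the total variation error by $n^{-a'/2}\le n^{-a}$ for large $n$. □
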